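\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Asymptotically Exact Extended Zador Formula\\ and the Large-Codebook Optimum of Gaussian PQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Product Quantization (PQ) of Gaussian data under the true $k$-means cost, as the number $k$ of centers grows.
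We prove three results.
(i) An explicit formula gives the $k$-means cost of a non-isotropic Gaussian to within $o(1)$ bits of the \emph{total} budget.
It holds whenever the number of eigenvalues above the water level tends to infinity and eigenvalues do not accumulate at that level.
(ii) If also the top eigenvalue is at most a constant times the water level, the formula determines the optimal PQ cost, over all rotations and segmentations, to within $o(1)$ bits per segment.
(iii) If moreover the number of segments grows and every active coordinate receives at least $1.515\ldots$ bits, then cutting the sorted spectrum into contiguous pieces of equal rate is optimal to this accuracy. The threshold is sharp.
The formula also shows that no separable bit-allocation model, including the Extended Zador model, is accurate to a bounded number of bits on all spectra.
\end{abstract}

\section{Introduction}
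\label{sec:intro}

Product Quantization~\citep{jegou} splits a vector into $m$ segments and replaces each segment by the nearest of $k$ centers.
To optimize it one chooses a rotation and an assignment of coordinates to segments~\citep{ge}.
For Gaussian data, \citet{lpi} settled the first choice: the eigenbasis is optimal for the true $k$-means cost.
The second choice depends on how the $k$-means cost of a segment varies with its spectrum.

Shannon's reverse water-filling gives the leading term of this cost, but it does not distinguish between segmentations that give every segment the same rate.
The next term is a loss of about $\frac12\ln n$ nats in dimension $n$.
This was proved for finite alphabets by \citet{pilc} and \citet{zyw}, and as an upper bound for stationary Gaussian sources by \citet{wyner}.
Changing a segment's width by a constant factor changes this term only by a constant.
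To compare segmentations one therefore needs the \emph{constant} term.

To our knowledge, that term has not been determined for non-isotropic spectra at finite rate.
The high-resolution theory of \citet{zador} and \citet{gersho} sees only the dimension and determinant of a segment.
The results of \citet{lp} for Gaussian processes are of first order.
Dispersion theory~\citep{ik,kv,tk} and its third-order refinement for discrete sources~\citep{tan} concern the probability of excess distortion rather than the mean.
\citet{lpi} filled the gap with the Extended Zador (EZ) model, an empirical formula that is separable over coordinates.
In that model all exact packings of the optimal bit allocation have the same cost, and their algorithm EZPQ is certified against this cost.

In this paper, we compute the constant term (Theorem~\ref{thm:main}, Section~\ref{sec:formula}).
It is not separable, and it has a phase transition governed by one generalized eigenvalue.
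The proof reduces codebook design to a Gaussian deconvolution problem for the fluctuations of the squared coordinates (Section~\ref{sec:model}).
The dual solution of that problem bounds every codebook (Section~\ref{sec:lower}), and the primal solution gives a matching random codebook (Section~\ref{sec:upper}).
We then determine the asymptotic optimum of PQ (Section~\ref{sec:pq}).
Above a sharp rate threshold, coordinates of similar variance should be kept together.
Spreading a non-flat spectrum evenly over the segments, as the greedy allocations of parametric OPQ and EZPQ tend to do, then loses a constant number of bits per segment.

One step of the lower bound shows that no codebook has less overlap than a Poisson process.
\citet{hk} used the inequality of \citet{sidak} for this purpose, for subexponentially many antipodal caps.
We need a one-sided version (Lemma~\ref{lem:sidak}).
Its proof borrows a centroid comparison from \citet{sw}, and a variational choice of thresholds and truncated exponentials from the proof of the weak simplex conjecture by \citet{mulgund}.

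\subsection{Problem Definition and Setup}
\label{sec:setup}

Let $X\sim\N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_j^2$ and finite trace.
The dimension may be infinite, except in Section~\ref{sec:pq}.
The $k$-means cost is
\[
D_k(\Sigma)=\inf_{|\mathcal C|\le k}\ \E\min_{c\in\mathcal C}|X-c|^2 .
\]
Rates are in nats, $\gamma$ is Euler's constant, and $J(t)=t-1-\ln t$.
We write $\phi_\nu$ for the $\N(0,\nu)$ density, $\phi=\phi_1$, and $\Phi=1-\bar\Phi$ for the standard normal distribution function.
The positive constants $c_0,C$ may change between occurrences and do not depend on the position in a sequence of instances.

\paragraph{Water-filling and rate loss.}
Fix a level $\theta>0$ and put $\lambda_j=\sigma_j^2/\theta$.
Coordinate $j$ is \emph{active} if $\lambda_j>1$, and $n$ is the number of active coordinates.
For these let $b_j=\frac12\ln\lambda_j$ and $r_j=1-1/\lambda_j$. Define
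\[
R(\theta)=\sum_{j\text{ active}}b_j,\qquad
D(\theta)=\sum_j\min(\sigma_j^2,\theta),\qquad
\ell(\Sigma,k,\theta)=\frac{D_k(\Sigma)-D(\theta)}{2\theta}+\ln k-R(\theta).
\]
Shannon's bound says that the \emph{rate loss} $\ell$ is nonnegative at every level.
The distortion-rate curve has slope $-2\theta$.
An error of $o(1)$ in $\ell$ thus corresponds to a factor $1+o(1)$ in $k$.

\paragraph{Regular spectra.}
A sequence of pairs $(\Sigma,\theta)$ is \emph{regular} if $n\to\infty$ and
\begin{equation}
\label{eq:regular}
\lim_{\kappa\downarrow0}\ \limsup\ \frac1n\,\#\{j:|\ln\lambda_j|\le\kappa\}=0 .
\end{equation}
This places no upper bound on the eigenvalues or on the rate.
Examples are isotropic spectra of growing dimension at any rate bounded away from zero, and power laws $\sigma_j^2=j^{-a}$, $a>1$, as $\theta\to0$.

\paragraph{The PQ objective.}
A segmentation $G$ consists of $m$ disjoint sets of coordinates. The remaining coordinates $g_0$ are not quantized.
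Its cost is $\cost(G)=\sum_{g\in G}D_k(\Sigma_g)+\operatorname{Tr}\Sigma_{g_0}$, where $\Sigma_g$ is the principal block of the rotated covariance.
Let $\OPT$ be the minimum over rotations and segmentations.
By Theorem~1 of \citet{lpi}, it is attained in the eigenbasis of $\Sigma$.
We work in that basis throughout.

\section{The Asymptotically Exact Formula}
\label{sec:formula}

For $f\in\R^n$ let $\av f=\frac1n\sum_jf_j$ and $\Var f=\av{f^2}-\av f^2$.
Operations on vectors are entrywise.
Put $\bar r=\av r$ and
\[
Q(f)=\Var f+\av{rf}^2,\qquad \Gamma(f)=\av{(1-r^2)f^2}-\av{(1-r)f}^2 .
\]
Let $\nu$ be the largest number in $(0,1]$ such that $Q(f)\ge\nu\,\Gamma(f)$ for all $f$. Define
\begin{equation}
\label{eq:Delta}
\boxed{\ \Delta=\tfrac12\ln\big(\pi e\,n\,\bar r^{\,2}\big)-\gamma+\tfrac12\,(\nu-1-\ln\nu).\ }
\end{equation}

\begin{theorem}[The Cost of Gaussian $k$-Means]
\label{thm:main}
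Let $\theta$ solve $R(\theta)=\ln k$. Along every regular sequence,
\[
D_k(\Sigma)=D(\theta)+2\theta\,\big(\Delta+o(1)\big).
\]
\end{theorem}

The theorem follows from two statements that allow $R(\theta)\ne\ln k$. We need this freedom for PQ.

\begin{proposition}
\label{prop:lower}
Along every regular sequence, and for arbitrary $k$, $\ell(\Sigma,k,\theta)\ge\Delta-o(1)$.
\end{proposition}

\begin{proposition}
\label{prop:upper}
Along every regular sequence with $\ln k=R(\theta)+O(1)$, $\ell(\Sigma,k,\theta)\le\Delta+o(1)$.
\end{proposition}

\subsection{The Eigenvalue $\nu$}

Let $H$ be $\R^n$ with the inner product $\av{ff'}$ and the corresponding norm $\|\cdot\|$.
We identify quadratic forms on $H$ with operators, and write $(f\otimes f')A=f\av{f'A}$. Define
\[
LA=A-(1-r)\av A .
\]
Then $\det L=\bar r$, $\|L^{-1}\|\le2/\bar r$, and $Q=LL^*$. Expanding the definitions gives
\begin{equation}
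\label{eq:diff}
Q(f)-\Gamma(f)=\av{r^2f^2}+2\av{rf}^2-2\av f\av{rf}.
\end{equation}
This is nonnegative on the hyperplane $\av{rf}=0$, so $Q-\Gamma$ has at most one negative direction.

\begin{lemma}
\label{lem:nu}
Let $r\in[0,1)^n$ with $\bar r>0$.
\begin{enumerate}[label=(\roman*)]
\item If all $r_j>0$, then $\nu=1$ if and only if $2\av{1/r}+\Var(1/r)\le3$.
\item $\bar r/3\le\nu\le\bar r/(1-\max_jr_j)$.
\item If $\nu<1$, there is $f$ with $\Gamma(f)=1$ and $Qf=\nu\Gamma f$. It has the form $f_j=(a+a'r_j)/(1-\nu+\nu r_j^2)$, with $\|f\|,|a|,|a'|\le C/\bar r$.
\item If the empirical laws of $r$ converge weakly to a law $\mu$ with positive mean, then $\nu$ converges to a limit that depends only on $\mu$. In particular, when $\bar r\ge c_0$, inserting or deleting $o(n)$ entries changes $\Delta$ by $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $h=rf$, the form \eqref{eq:diff} is $\Var h-2\av h\operatorname{Cov}(h,1/r)+(3-2\av{1/r})\av h^2$.
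For a given $\av h$, its minimum is $(3-2\av{1/r}-\Var(1/r))\av h^2$.

(ii) For the upper bound take $f=\one$.
For the lower bound, note that $\Gamma(f)\le\Var f+2\av f\av{rf}$ and $\bar r|\av f|\le|\av{rf}|+\sqrt{\bar r\Var f}$.
Hence $\Gamma(f)\le2\Var f+3\av{rf}^2/\bar r\le 3Q(f)/\bar r$.

(iii) Since $Q$ is positive definite, $\Gamma/Q$ attains its maximum $1/\nu$ at a generalized eigenvector.
Then $\|L^*f\|^2=\nu$ gives $\|f\|\le2/\bar r$. The eigenvalue equation reads
\[
(1-\nu+\nu r^2)f=\av f-r\av{rf}-\nu(1-r)\av{(1-r)f}.
\]

(iv) Define $\nu(\mu)$ like $\nu$, using averages over $\mu$ and continuous functions $f$ on $[0,1]$.
Testing a fixed $f$ gives $\limsup\nu\le\nu(\mu)$.
Suppose $\nu\to\nu'<1$ along a subsequence.
Along a further subsequence the functions in (iii) converge uniformly to some $f$, with $\Gamma(f)=1$ and $Q(f)=\nu'$ under $\mu$. So $\nu(\mu)\le\nu'$.
The last claim follows by passing to weakly convergent subsequences.
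\end{proof}

\subsection{Comparison with Measured Costs}

On an isotropic spectrum $\nu=\min(1,(\lambda-1)/2)$, so the phase transition occurs at $\frac12\log_23$ bits per coordinate.
Table~\ref{tab:check} compares \eqref{eq:Delta} with the isotropic $k$-means measurements of \citet{lpi}, as recorded by their spline coefficients.
The formula has no fitted parameter.
The table is only an illustration, since Theorem~\ref{thm:main} gives no error bound at fixed $n$.

\begin{table}[h]
\centering\small
\caption{Ratio of the $k$-means cost to Shannon's bound for $\N(0,I_n)$ and $k=256$.}
\label{tab:check}
\begin{tabular}{@{}lcccccc@{}}
\toprule
$n$ & 2 & 4 & 8 & 16 & 32 & 64\\
\midrule
Formula $1+2\Delta/n$ & 1.838 & 1.562 & 1.312 & 1.161 & 1.087 & 1.046\\
Measured & 1.993 & 1.546 & 1.285 & 1.157 & 1.086 & 1.045\\
\bottomrule
\end{tabular}
\end{table}

\section{Reduction to a Gaussian Fluctuation Model}
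\label{sec:model}

In all proofs we scale so that $\theta=1$. Write $R=R(1)$ and $V=\sum_jr_j$.
Regularity implies $\bar r\ge c_0$.

\subsection{The Information Density}

Let $\xi_j=x_j/\sqrt{\lambda_j}$ on the active coordinates, and define
\[
\imath(x;c)=R+\tfrac12|\xi|^2+\tfrac12\sum_{j\text{ inactive}}x_j^2-\tfrac12|x-c|^2 .
\]
Taking expectations gives
\begin{equation}
\label{eq:loss}
\ell=\ln k-\sup_{|\mathcal C|\le k}\E\max_{c\in\mathcal C}\imath(X;c).
\end{equation}
Let $\P_c$ be the law with independent coordinates $X_j\sim\N(c_j,1)$ for active $j$ and $X_j\sim\N(\lambda_jc_j,\lambda_j)$ for inactive $j$. Completing squares gives
\begin{equation}
\label{eq:tilt}
e^{\imath(X;c)}\,d\P=e^{-a_c}\,d\P_c,\qquad a_c=\tfrac12\sum_{j\text{ inactive}}(1-\lambda_j)c_j^2\ge0 .
\end{equation}
Put $u_j=c_j/\sqrt{\lambda_j}$. Under $\P_c$ there is a standard Gaussian vector $z\in\R^n$ such that
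\begin{equation}
\label{eq:planted}
\xi=u+\sqrt{1-r}\,z,\qquad \imath=R+S+S^\circ,\qquad S=\tfrac12(|\xi|^2-|z|^2).
\end{equation}
Here $S^\circ$ is an independent Gaussian variable that comes from the inactive part $c^\circ$ of $c$.
Its mean and variance are at most $|c^\circ|^2$ in absolute value. Also
\begin{equation}
\label{eq:moments}
\E S=\tfrac12(|u|^2-V),\qquad \Var S=\sum_j\big(\tfrac12r_j^2+(1-r_j)u_j^2\big).
\end{equation}

\emph{Raising} an inactive eigenvalue to $1$ cannot increase $\ell$.
Indeed, replacing $(x_j,c_j)$ by $(x_j/\sqrt{\lambda_j},\sqrt{\lambda_j}c_j)$ does not decrease its contribution $x_jc_j-c_j^2/2$ to $\imath$.
A raised coordinate can be treated as active, with $r_j=0$.

We use the following standard estimates, proved in Appendix~\ref{app:local}.

\begin{lemma}
\label{lem:quad}
Let $S=s_0+\sum_j(\frac12a_jz_j^2+a'_jz_j)$, with $z$ standard Gaussian and the $a_j$ bounded. Let $v=\Var S$.
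\begin{enumerate}[label=(\roman*)]
\item $\P(|S-\E S|\ge x)\le2\exp(-c_0\min(x^2/v,x))$.
\item $\E[e^{-(S-t)};S\ge t]\le C/\sqrt v$ for every $t$.
\item $\E[e^{-(S-t)};S\ge t]\ge c_0v^{-1/2}e^{-C(t-\E S)^2/v}$ if $v\ge C$ and $|t-\E S|\le c_0v$.
\end{enumerate}
\end{lemma}

\subsection{Fluctuations of the Squared Coordinates}

For $y\in\R^n$ let $A(y)=\sqrt{n/2}\,(y^2-1)\in H$.
If $y$ is standard Gaussian, then $\av{fA(y)}$ has mean $0$ and variance $\|f\|^2$.
Any fixed number of these statistics, for vectors $f$ with bounded entries, are asymptotically jointly normal.

Now let $y=u+\sqrt{1-r}\,z$, and put
\[
Z=\sqrt{n/2}\,(u^2-r),\qquad T=\av{A(z)},\qquad \hat S=\frac{|y|^2-|z|^2}{\sqrt{2n}}=\av{A(y)}-T .
\]
Let $\mathcal F$ be a list of boundedly many vectors with bounded entries, containing $\one$.
Let $\mathcal P$ consist of $\one$ and the vectors $(1-r)ff'$ with $f,f'\in\mathcal F$.
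Call $u$ \emph{typical} if $|\sum_jp_j(u_j^2-r_j)|\le2n^{3/5}$ for all $p\in\mathcal P$.
We have $\E A(y)=Z$, and for typical $u$ and $f,f'\in\mathcal F$,
\[
\operatorname{Cov}\big(\av{fA(y)},\av{f'A(y)}\big)=\av{(1-r^2)ff'}+o(1),\qquad
\operatorname{Cov}\big(\av{fA(y)},T\big)=\av{(1-r)f}.
\]
These are the moments of the \emph{Gaussian model}
\begin{equation}
\label{eq:model}
A=Z+N+(1-r)T,\qquad \hat S=\av A-T,\qquad N\sim\N(0,\Gamma)\text{ and }T\sim\N(0,1)\text{ independent}.
\end{equation}
Write $\E[\psi;\hat S=s]$ for the density at $s$ of the measure $\E[\psi;\hat S\in ds]$.
In the model $\hat S=\av{Z+N}-\bar rT$. Conditioning on $N$ gives
\begin{equation}
\label{eq:star}
\bar r\,\E[\psi(A);\hat S=s]=\E\big[\phi(\av{A_s}-s)\,\psi(A_s)\big],\qquad\text{where}\quad LA_s=Z+N-s(1-r).
\end{equation}

\begin{lemma}[Local Limit]
\label{lem:local}
Let $n\to\infty$ with $\bar r\ge c_0$.
Let $\psi(A)$ be a function of $(\av{fA})_{f\in\mathcal F}$ whose supremum norm and Lipschitz constant are bounded.
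Then $\bar r\,\E[\psi(A(y));\hat S=s]$ equals the right side of \eqref{eq:star} up to $o(1)$, uniformly in $s$, in $\psi$ and in typical $u$.
\end{lemma}

The proof is in Appendix~\ref{app:local}.
Equation \eqref{eq:star} explains the formula.
A center with profile $Z$ serves the inputs for which $LA=Z+N$.
Under the source, $LA$ is approximately $\N(0,Q)$.
The profiles of the centers should therefore deconvolve $\N(0,Q)$ by $\N(0,\Gamma)$.
This is possible exactly when $\nu=1$.
Otherwise it fails in one direction, at a cost of $\frac12J(\nu)$ in relative entropy.
The next two sections prove this. Both use the reference value
\[
t_0=\ln k-\ln\big(\bar r\sqrt{n/2}\big).
\]

\section{No Codebook Beats the Formula}
\label{sec:lower}

A union bound alone would give \eqref{eq:Delta} with $1$ in place of $\gamma$.
To obtain $\gamma$ we show that rare Gaussian half-spaces overlap, asymptotically, at least as much as independent events.

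\begin{lemma}[One-Sided \v Sid\'ak Inequality]
\label{lem:sidak}
For every $\varepsilon>0$ there is $\beta_0$ with the following property.
For every finite centered Gaussian vector $Y$ with unit variances and all thresholds $\beta_i\ge\beta_0$,
\[
\P(Y_i\le\beta_i\text{ for all }i)\ \ge\ \exp\Big(-(1+\varepsilon)\sum_i\bar\Phi(\beta_i)\Big).
\]
\end{lemma}

\begin{proof}
By continuity we may assume that the covariance $K$ is nonsingular.
Let $P(\beta)=\P(Y\le\beta)$.
Suppose that $\ln P(\beta)+(1+\varepsilon)\sum_i\bar\Phi(\beta_i)$ has a negative minimum on the compact set where all $\beta_i\in[\beta_0,\infty]$.
At a minimizer, delete the indices with $\beta_i=\infty$. At least one index remains.
Each remaining threshold can be increased, so
\[
h_i:=\partial_i\ln P(\beta)\ge(1+\varepsilon)\phi(\beta_i)>0 .
\]
Gaussian integration by parts gives $\E[Y\mid Y\le\beta]=-Kh$.
Since $h^\top Kh>0$, some $Y_i$ has a negative conditional mean.

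By Pr\'ekopa's theorem, the conditional density of this $Y_i$ is $q\phi$ on $(-\infty,\beta_i]$ with $q$ log-concave.
Moreover $q(\beta_i)=h_i/\phi(\beta_i)\ge1+\varepsilon$.
Let $a=\beta_i^{-2}$ and $q_0(y)=e^{ay-a^2/2}/\Phi(\beta_i-a)$.
Then $q_0\phi$ is a probability density on the same half-line.
For large $\beta_0$, its mean $a-\phi(\beta_i-a)/\Phi(\beta_i-a)$ is positive and $q_0(\beta_i)<1+\varepsilon$.
Since $\ln(q/q_0)$ is concave, $\{q>q_0\}$ is an interval ending at $\beta_i$.
So the mean of $q\phi$ is at least that of $q_0\phi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Raise every inactive eigenvalue above $1-n^{-1/10}$ and treat it as active.
By \eqref{eq:regular} there are $o(n)$ of these, so $\Delta$ changes by $o(1)$.
Passing to a subsequence, assume that $\nu\to\nu_0$ and
\[
s_n:=(\ln k-R)/\sqrt{n/2}\to s\in[-\infty,\infty].
\]
Put $s_0=s$ if $s$ is finite and $s_0=0$ otherwise.
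If $\nu_0<1$, let $f$ be given by Lemma~\ref{lem:nu}(iii); its entries are bounded. If $\nu_0=1$, let $f=0$.
Take $\mathcal F=\{\one,f\}$ and define
\[
W(A)=\av{f\,LA},\qquad e^{h(A)}=\phi(\av A-s_0)\,\frac{\phi(W(A))}{\phi_{\nu_0}(W(A))}.
\]
We also write $h(x)$ for $h(A(\xi))$.
Under $\P$, the variables $\av A$ and $W$ are centered with variances $1$ and $Q(f)$.
Since $h$ is quadratic in them,
\[
\E h(X)\le-\tfrac12\ln(2\pi e)-\tfrac12J(\nu_0)+o(1).
\]
Fix any codebooks of size at most $k$, and let $M=\max_c\imath(X;c)-t_0-h(X)$.
By \eqref{eq:loss} it suffices to prove $\limsup\E M\le\gamma$.

\paragraph{Step 1: one center.}
Fix $K$ and $t$.
Let $\mathcal T$ be the set of $x$ such that $|\av A|\le K$, $|W|\le K$, and $|\sum_jp_j(\xi_j^2-1)|\le n^{3/5}$ for all $p\in\mathcal P$.
Let
\[
E_c(t)=\{X\in\mathcal T,\ \imath(X;c)\ge t_0+h(X)+t\}.
\]
We claim that
\begin{equation}
\label{eq:first}
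k\sup_c\P(E_c(t))\le e^{-t}+o(1).
\end{equation}
Since $h$ is bounded on $\mathcal T$, \eqref{eq:tilt} gives, for every event $E\subseteq E_c(t)$,
\begin{equation}
\label{eq:transfer}
k\,\P(E)=\bar r\sqrt{n/2}\;e^{-a_c}\,\E_c\big[e^{-(\imath-t_0)};E\big]\le C\sqrt n\,e^{-a_c}\,\P_c(E).
\end{equation}
If $u$ is not typical, then $\P_c(X\in\mathcal T)\le2e^{-c_0n^{1/5}}$ by Lemma~\ref{lem:quad}(i).
To see this, test $p=\one$ first. If that test is passed, then $|u|^2=O(n)$ and the other statistics have variance $O(n)$.
If $|c^\circ|^2>n^{1/5}$, then $a_c\ge c_0n^{1/10}$.
In both cases $k\P(E_c(t))=o(1)$ uniformly. We call the remaining centers \emph{relevant}.

For a relevant center, $|S^\circ|\le n^{1/4}$ except with probability $o(1/n)$. Condition on such a value of $S^\circ$.
For fixed $x$, the equation $\imath-t_0=x$ then reads $\hat S=s_n+o(1)$. So $k\P(E_c(t))$ is at most $o(1)$ plus an average of
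\[
\int e^{-x}\;\bar r\,\E_c\big[1\{|\av A|,|W|\le K,\ h+t\le x\};\ \hat S=s_n+o(1)\big]\,dx .
\]
Majorize the indicator by a Lipschitz function with values in $[0,1]$ that vanishes unless $|\av A|,|W|\le K+1$ and $h+t-\varepsilon\le x$.
The integrand vanishes for $x<-C$ and is at most $Ce^{-x}$.
We may therefore apply Lemma~\ref{lem:local} under the integral.

If $s$ is infinite, the factor $\phi$ in \eqref{eq:star} tends to zero on this support, and the integral is $o(1)$.
If $s$ is finite, the integral is at most
\[
e^{\varepsilon-t}\,\E\big[\phi(\av{A_s}-s)e^{-h(A_s)}\big]+o(1)
=e^{\varepsilon-t}\,\E\frac{\phi_{\nu_0}(W(A_s))}{\phi(W(A_s))}+o(1).
\]
The last ratio is $1$ if $\nu_0=1$.
Otherwise \eqref{eq:star} and $\Gamma(f)=1$ give $W(A_s)\sim\N(w,1)$ for some $w$.
The expectation is then $e^{-(1-\nu_0)w^2/2}\le1$.
Letting $\varepsilon\to0$ proves \eqref{eq:first}.

\paragraph{Step 2: linearization.}
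Let $\rho=n^{-1/3}$.
Write $X=X'+\rho\zeta$, where $\zeta$ is standard Gaussian on the active coordinates and independent of the Gaussian vector $X'$.
With $v_c=c-rX'$ on the active coordinates, we have exactly
\[
\imath(X;c)=\imath(X';c)+\rho\,v_c\cdot\zeta-\tfrac12\rho^2\sum_jr_j\zeta_j^2 .
\]
The quadratic term does not depend on $c$. Given $X'$, consider the half-spaces
\[
\mathcal H_c=\big\{\imath(X';c)+\rho\,v_c\cdot\zeta-\tfrac12\rho^2V\ge t_0+h(X')+t\big\}=\{v_c\cdot\zeta\ge\beta_c|v_c|\}.
\]
Fix $\varepsilon>0$. Let $\mathcal G$ be the event that $X\in\mathcal T$ and
$\frac12\rho^2|\sum_jr_j(\zeta_j^2-1)|+|h(X)-h(X')|\le\varepsilon$. Then
\begin{equation}
\label{eq:sandwich}
E_c(t+\varepsilon)\cap\mathcal G\ \subseteq\ \mathcal H_c\cap\mathcal G\ \subseteq\ E_c(t-\varepsilon).
\end{equation}
Define $\mathcal T'$ like $\mathcal T$, with all bounds halved. By Chebyshev's inequality, $\P(X'\notin\mathcal T')\le C/K^2+o(1)$, with $C$ independent of $K$.

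Uniformly in $X'\in\mathcal T'$, the event $\mathcal G$ has conditional probability $1-o(1)$.
This remains true if we also condition on a half-space $\{e\cdot\zeta\ge\beta\}$ with $|e|=1$ and $\beta\le n^{1/4}$.
Indeed, $\zeta$ is then a standard Gaussian vector plus a multiple of $e$ of size $O_P(n^{1/4})$.
Hence $\rho^2\sum_jr_j(\zeta_j^2-1)=O_P(n^{-1/6})$.
For bounded $p$, the sum $\sum_jp_j\xi_j^2$ changes between $X'$ and $X$ by $O_P(\rho n^{3/4}+\rho^2n)=o_P(\sqrt n)$.

\paragraph{Step 3: the thresholds are large.}
Call $c$ \emph{visible} from $X'$ if $\ln n\le\beta_c\le n^{1/4}$. We claim that
\begin{equation}
\label{eq:visible}
\sum_c\P\big(E_c(t+\varepsilon)\cap\mathcal G,\ c\text{ not visible}\big)=o(1).
\end{equation}
By \eqref{eq:transfer} we may restrict to relevant centers and to $\imath-t_0\le\ln n$.
We may also ignore events of $\P_c$-probability $o(n^{-1/2})$.
The change of measure preserves the law of $\zeta$ given $X$. So under $\P_c$,
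\[
v_c=\sqrt{1-r}\,u-rz+\rho\,r\zeta,\qquad \zeta=\rho\sqrt{1-r}\,\xi+\zeta',
\]
where $\zeta'$ is centered Gaussian, independent of $z$, with variances $1-\rho^2(1-r_j)$.

The scalar product $(\sqrt{1-r}\,u-rz)\cdot(\sqrt{1-r}\,\xi)$ has mean $\sum_j(1-r_j)(u_j^2-r_j)=O(n^{3/5})$ and variance $O(n)$.
By Lemma~\ref{lem:quad}(i), outside an event of probability $o(1/n)$,
\[
|v_c|^2\asymp n,\qquad v_c\cdot\zeta=\rho V(1+o(1))+O(\sqrt n\ln n)\asymp n^{2/3}.
\]
On the events under consideration, $\rho\beta_c|v_c|=\rho\,v_c\cdot\zeta+O(\ln n)$.
Thus $\beta_c\asymp n^{1/6}$, which proves \eqref{eq:visible}.

\paragraph{Step 4: conclusion.}
Let $U=1\{X'\in\mathcal T'\}\sum_{c\text{ visible}}\bar\Phi(\beta_c)$.
Step 2 and \eqref{eq:first} give
\[
\E U\le(1+o(1))\sum_c\P(E_c(t-\varepsilon))\le e^{\varepsilon-t}+o(1).
\]
Apply Lemma~\ref{lem:sidak} to the visible half-spaces, conditionally on $X'$.
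With \eqref{eq:sandwich}, \eqref{eq:visible} and Jensen's inequality, this gives
\[
\P(M<t+\varepsilon)\ge\E e^{-(1+o(1))U}-C/K^2-o(1)\ge\exp(-e^{\varepsilon-t})-C/K^2-o(1).
\]
Hence $\liminf\P(M<t)\ge\exp(-e^{-t})$ for every $t$.
The right side is the Gumbel distribution function, whose mean is $\gamma$.

Finally, $\Var S\ge n\bar r^2/2$ for every center.
So \eqref{eq:tilt}, Lemma~\ref{lem:quad}(ii) and a union bound give $\P(\max_c\imath\ge t_0+x)\le Ce^{-x}$.
Since $h(X)$ has a bounded second moment, $M_+$ is uniformly integrable.
Therefore $\limsup\E M\le\gamma$.
\end{proof}

\section{Shaped Random Codebooks Attain the Formula}
\label{sec:upper}

We use random centers with $c_j=\sqrt{\lambda_j-1}\,\eta_j$ on the active coordinates and $c_j=0$ elsewhere.
Shannon's ensemble takes $\eta$ standard Gaussian.
Then $e^{\imath}$ is the density of a pair $(\xi,\eta)$ of standard Gaussian vectors with correlations $\sqrt{r_j}$, relative to an independent pair.
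It is symmetric in $\xi$ and $\eta$. So for fixed $\xi$, tilting the law of $\eta$ by $e^\imath$ gives
\begin{equation}
\label{eq:reverse}
\eta=\sqrt r\,\xi+\sqrt{1-r}\,z,\qquad \imath=R+\tfrac12(|\eta|^2-|z|^2).
\end{equation}
This is \eqref{eq:planted} with $u=\sqrt r\,\xi$, that is, with $Z=rA(\xi)$.

To get the right constant we reshape three quadratic statistics of $\eta$.
A small auxiliary codebook handles atypical inputs. It is constructed in Appendix~\ref{app:coarse}.

\begin{lemma}
\label{lem:safety}
Let $V\to\infty$ and $\ln k=R+O(1)$, and fix $\varepsilon>0$. Regularity is not required.
There are random codebooks of size at most $2\varepsilon k$ for which the negative part of $\max_c\imath(X;c)-\ln k+\frac12\ln V$ is uniformly integrable.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: the deconvolution.}
Here all $r_j\in(0,1)$, so $\Gamma$ is positive definite.
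Let $\tilde f=\sqrt{1-\nu}\,\Gamma f$, with $f$ from Lemma~\ref{lem:nu}(iii), and let $\tilde f=0$ if $\nu=1$. By \eqref{eq:diff},
\[
M:=Q-\Gamma+\tilde f\otimes\tilde f=\diag(r^2)+E,\qquad E=2\,r\otimes r-r\otimes\one-\one\otimes r+\tilde f\otimes\tilde f .
\]
At most one eigenvalue of $Q$ relative to $\Gamma$ is below $1$.
Adding $\tilde f\otimes\tilde f$ moves that eigenvalue from $\nu$ to $1$ and fixes the others. Hence
\[
M\succeq0,\qquad \KL\big(\N(0,Q)\,\|\,\N(0,\Gamma+M)\big)=\tfrac12J(\nu).
\]

We regularize $M$. Fix small $\varepsilon,\kappa>0$.
Let $\Pi$ project onto the coordinates with $r_j\ge\kappa$, and let $p_\kappa$ be the fraction of the other coordinates. Put
\[
M_\varepsilon=\diag(r^2)+(1-\varepsilon)\Pi E\Pi,\qquad \Omega=\diag(r)^{-1}M_\varepsilon\diag(r)^{-1}.
\]
Since $M\succeq0$, we have $\Omega\succeq\varepsilon I$.
Lemma~\ref{lem:nu}(iii) gives
\[
\|\tilde f-\Pi\tilde f\|^2\le C\min\big(1-\nu,\ p_\kappa/(1-\nu)\big)\le C\sqrt{p_\kappa}.
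\]
So $M_\varepsilon-M$ has rank at most $6$ and norm $O(\varepsilon+p_\kappa^{1/4})$.
Because $\Gamma+M\succeq Q\succeq c_0I$, it follows that
\begin{equation}
\label{eq:KL}
\KL\big(\N(0,Q)\,\|\,\N(0,\Gamma+M_\varepsilon)\big)=\tfrac12J(\nu)+O(\varepsilon+p_\kappa^{1/4}),
\end{equation}
with a constant that does not depend on $\varepsilon$ or $\kappa$.

Let $w(B)$ be the density of $\N(0,\Omega)$ relative to $\N(0,I)$ on $H$.
The operator $P=\Omega-I$ is a bounded combination of tensor products of the vectors $\Pi\one$, $\Pi(1/r)$ and $\Pi(\tilde f/r)$.
For fixed $\kappa$ these have bounded entries. Let $\mathcal F$ consist of them and $\one$.
Since $\Omega^{-1}-I=-P+P\Omega^{-1}P$, the function $\ln w$ is a quadratic polynomial with bounded coefficients in the three corresponding statistics.

\emph{Step 2: the intensity in the model.}
In \eqref{eq:model} take $Z=rB$, with $B\sim\N(0,I)$ independent of $N$ and $T$.
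Then $A$ and $B$ are standard with cross-covariance $\diag(r)$, and each has covariance $r$ with $\hat S$.
So $(A,B,\hat S)$ and $(B,A,\hat S)$ have the same law. Define
\[
F(A)=\bar r\,\E[w(B);\hat S=0\mid A].
\]
Reweighting by $w$ gives $Z+N$ the law $\N(0,\Gamma+M_\varepsilon)$. Call its density $q$, and let $q_Q$ be the density of $\N(0,Q)$.
The map $(Z+N,T)\mapsto(A,\hat S)$ preserves volume.
So the reweighted density of $(A,\hat S)$ at $(A,0)$ is $q(LA)\phi(\av A)$.
The standard density at $A$ is $\bar r\,q_Q(LA)$, since $\det L=\bar r$. Therefore
\[
F(A)=\phi(\av A)\,\frac{q(LA)}{q_Q(LA)} .
\]
For standard $A$ we get $\E F\le1$, and \eqref{eq:KL} gives
\begin{equation}
\label{eq:logF}
\E\ln F=-\tfrac12\ln(2\pi e)-\tfrac12J(\nu)+O(\varepsilon+p_\kappa^{1/4}).
\end{equation}

\emph{Step 3: the codebook.}
Let $w_K$ be $w$ times a Lipschitz cutoff that equals $1$ when the three statistics lie in $[-K,K]$ and vanishes when one of them leaves $[-K-1,K+1]$.
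Define $F_K$ from $w_K$ as $F$ was defined from $w$.
The density of $\hat S$ given $B$ is at most $1/\bar r$, so $\E(F-F_K)\le\E(w-w_K)(B)$.
This tends to $0$ as $K\to\infty$, uniformly in $n$.
By the symmetry in Step 2 and \eqref{eq:star}, $F_K$ is a bounded Lipschitz function of $(\av{rfA})_{f\in\mathcal F}$.

Draw $\lfloor(1-2\varepsilon)k\rfloor$ independent centers, with $\eta$ having density proportional to $w_K(A(\eta))$ relative to the standard Gaussian.
By the central limit theorem, the normalizing constant is at most $1+o(1)$.
Add the codebook of Lemma~\ref{lem:safety}, and let $Y=\max_c\imath(X;c)-t_0$.

With probability $1-o(1)$ the vector $\sqrt r\,\xi$ is typical.
For such $\xi$ and fixed $x$, \eqref{eq:reverse} and Lemma~\ref{lem:local} show that one shaped center satisfies
\[
k\,\P(\imath>t_0+x\mid\xi)\ge e^{-x}F_K(A(\xi))-o(1).
\]
Use independence of the centers, and then the central limit theorem for the statistics of $A(\xi)$. This yields
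\[
\P(Y\le x)\le\E\exp\big(-(1-2\varepsilon)e^{-x}F(A)\big)+e^{-x}\,\E(F-F_K)+o(1).
\]
The first term is the distribution function of $Y'=G+\ln((1-2\varepsilon)F(A))$, where $G$ is an independent Gumbel variable.
The variables $Y'_+$ are uniformly integrable because $\E F\le1$.
The variables $Y_-$ are uniformly integrable, also uniformly in $K$, by Lemma~\ref{lem:safety}.
Integrate the inequality over a long bounded interval of $x$ and then choose $K$ large.
We obtain $\E Y\ge\E Y'-\varepsilon-o(1)$.

By \eqref{eq:loss} and \eqref{eq:logF}, $\ell\le\Delta+O(\varepsilon+p_\kappa^{1/4})+o(1)$.
Finally let $\varepsilon,\kappa\to0$ and use \eqref{eq:regular}.
\end{proof}

\section{The Optimal Segmentation}
\label{sec:pq}

Consider a sequence of PQ instances with $k\to\infty$ and any numbers $m$ of segments.
Let $\theta$ solve $R(\theta)=m\ln k$.
Throughout this section we assume:
\begin{equation}
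\label{eq:assume}
\text{the sequence $(\Sigma,\theta)$ is regular, and $\max_j\lambda_j\le\Lambda$ for a constant $\Lambda$.}
\end{equation}
The total number of active coordinates is then of order $m\ln k$.

The \emph{load} of a segment is $R_g=\sum_{j\in g}b_j$, summed over its active coordinates.
A segmentation is \emph{balanced} if it partitions the active coordinates and every load is within $\ln\Lambda$ of $\ln k$.
Let $\Delta(g)$ be \eqref{eq:Delta} evaluated on the active coordinates of $g$, at the common level $\theta$.

\subsection{A Formula for $\OPT$}

\begin{theorem}[The Optimal PQ Cost]
\label{thm:pq}
Under \eqref{eq:assume}, uniformly over balanced segmentations $G$,
\[
\cost(G)=D(\theta)+2\theta\sum_{g\in G}\Delta(g)+o(\theta m).
\]
Moreover,
\[
\OPT=D(\theta)+2\theta\min_{G\text{ balanced}}\ \sum_{g\in G}\Delta(g)+o(\theta m).
\]
\end{theorem}

A few segments may be irregular even when the whole spectrum is regular.
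For these we use coarse bounds, proved in Appendix~\ref{app:coarse}. Write $\ell_g=\ell(\Sigma_g,k,\theta)$.

\begin{lemma}
\label{lem:coarse}
Suppose $\max_j\lambda_j\le\Lambda$ and $k\to\infty$.
Every segment has $\ell_g\ge\frac12\ln\ln k-C$.
If $|R_g-\ln k|\le\ln\Lambda$, then both $\ell_g$ and $\Delta(g)$ equal $\frac12\ln\ln k+O(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pq}]
For every segmentation, the definitions give
\begin{equation}
\label{eq:additive}
\frac{\cost(G)-D(\theta)}{2\theta}=\sum_{g\in G}\ell_g+\frac12\sum_{j\in g_0\text{ active}}J(\lambda_j).
\end{equation}

\emph{Most segments are regular.}
By \eqref{eq:regular}, there are $\kappa_i\downarrow0$ and a slowly growing $i_*$ such that, for each $1\le i\le i_*$, at most $4^{-i}m\ln k$ eigenvalues have $|\ln\lambda_j|\le\kappa_i$.
Fix $\varepsilon>0$.
Discard each segment that contains more than $2^{-i}\varepsilon^{-1}\ln k$ of these eigenvalues for some $i\le i_*$.
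At most $\varepsilon m$ segments are discarded.
Every sequence of remaining segments with loads at least $\frac12\ln k$ is regular.
So Propositions~\ref{prop:lower} and~\ref{prop:upper} apply to such segments with uniform errors.
Using Lemma~\ref{lem:coarse} on the discarded segments and letting $\varepsilon\to0$ proves the first claim.

\emph{An optimal segmentation is nearly balanced.}
Let $G$ be optimal and let $\delta_g=R_g-\ln k$.
Balanced segmentations exist (see Section~\ref{sec:sorted}), so $\sum_g\ell_g\le Cm\ln\ln k$.
Let $R_g(t)$ and $D_g(t)$ be the water-filling functions of $g$ at level $t$.
The derivative of $\frac12D_g(t)+t(R_g(t)-\ln k)$ is $R_g(t)-\ln k$.
Shannon's bound at level $t$ therefore gives
\[
\ell_g\ge\int_1^t\big(R_g(t')-\ln k\big)\,dt' .
\]
Fix a small $\kappa$, and let $n_g^+$ be one plus the number of $j\in g$ with $\lambda_j\ge e^{-\kappa}$.
Then $\sum_gn_g^+\le Cm\ln k$, and $|R_g(t)-R_g(1)|\le Cn_g^+|t-1|$ for $t$ near $1$.
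Choose $t-1$ with the sign of $\delta_g$ and of size $c_0\min(1,|\delta_g|/n_g^+)$.
This gives $\ell_g\ge c_0\min(|\delta_g|,\delta_g^2/n_g^+)$. By Cauchy--Schwarz,
\[
\sum_g|\delta_g|\le Cm\sqrt{\ln k\,\ln\ln k}=o(m\ln k).
\]
The load of $g_0$ is $-\sum_g\delta_g$, so it is also $o(m\ln k)$.

\emph{Rebalancing.}
Drop all inactive coordinates.
Remove coordinates from each overloaded segment until its load is at most $\ln k$.
Then insert the removed coordinates and the active coordinates of $g_0$, one at a time, into a currently lightest segment.
No load exceeds $\ln k+\frac12\ln\Lambda$.
If some load exceeds $\ln k$, that segment was lightest before its last insertion, so every load is at least $\ln k-\frac12\ln\Lambda$.
Otherwise all loads equal $\ln k$.
The result $G'$ is therefore balanced.

The moved coordinates have total load $o(m\ln k)$. By \eqref{eq:regular}, their number is also $o(m\ln k)$.
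So all but $o(m)$ segments $g$ differ from their counterparts $g'$ in $o(\ln k)$ active coordinates.
If such a segment is not discarded, Proposition~\ref{prop:lower} and Lemma~\ref{lem:nu}(iv) give $\ell_g\ge\Delta(g')-o(1)$.
Every other segment has $\ell_g\ge\Delta(g')-C$ by Lemma~\ref{lem:coarse}.
Now sum, use \eqref{eq:additive}, and let $\varepsilon\to0$.
\end{proof}

\subsection{Sorting Is Optimal Above a Sharp Threshold}
\label{sec:sorted}

The \emph{sorted segmentation} lists the active coordinates by decreasing variance.
It makes its $i$-th cut where the cumulative load first reaches $i\ln k$, so it is balanced.
Let
\[
\alpha(\lambda)=1-\frac{\ln\lambda}{\lambda-1},
\]
an increasing function, and let $\lambda_*=8.17\ldots$ solve $\alpha(\lambda_*)=1/\sqrt2$.
This level corresponds to $\frac12\log_2\lambda_*=1.515\ldots$ bits.

\begin{theorem}[Optimality of the Sorted Segmentation]
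\label{thm:sorted}
Assume \eqref{eq:assume} and $m\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If every active coordinate has $\lambda_j\ge\lambda_*$, then the sorted segmentation costs $\OPT+o(\theta m)$, and
\[
\OPT=D(\theta)+2\theta\sum_{j\text{ active}}\frac{b_j}{\ln k}\Big[\frac12\ln\frac{\pi e\,r_j^2\ln k}{b_j}-\gamma\Big]+o(\theta m).
\]
\item In the setting of (i), suppose that the empirical law of the active $\lambda_j$ converges to a law that is not a point mass.
Then balanced segmentations whose segments all have this same limiting law cost at least $\OPT+c_0\theta m$.
\item For every $\lambda\in(3,\lambda_*)$ there are spectra with two levels, both arbitrarily close to $\lambda\theta$, on which the sorted segmentation costs at least $\OPT+c_0\theta m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parametrize a coordinate by $y=1/b$, and let $x(y)=ry=y(1-e^{-2/y})$.
Then $d\ln x/d\ln y=\alpha$.
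The derivative $x'(y)=r\alpha$ is positive and decreasing in $y$, so $x$ is increasing and concave.
Let $\E_g$ average over $j\in g$ with weights $b_j/R_g$.
For this segment, $n=R_g\E_gy$ and $n\bar r=R_g\E_gx$. Hence
\begin{equation}
\label{eq:mix}
\Delta(g)=\E_g\Big[\frac12\ln\frac{\pi e\,r^2R_g}{b}-\gamma\Big]+\omega_g+\tfrac12J(\nu),
\end{equation}
where
\[
\omega_g=(\ln\E_gx-\E_g\ln x)-\tfrac12(\ln\E_gy-\E_g\ln y).
\]

We claim that $\omega_g\ge0$ for every weight law supported on $\lambda\in[\lambda_*,\Lambda]$, with equality only for a point mass.
Choose $y_0$ in this range with $x_0:=x(y_0)=\E_gx$. Let $r_0$ and $\alpha_0$ be the values of $r$ and $\alpha$ there.
For a positive variable $U$, the quantity $\ln\E U-\E\ln U$ equals $\min_a\E J(U/a)$, attained at $a=\E U$. Thus
\[
\omega_g\ge\E_g\big[J(x/x_0)-\tfrac12J(y/y_0)\big].
\]
The integrand vanishes at $y_0$. Its derivative in $\ln y$ is
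\begin{equation}
\label{eq:derivative}
\alpha\,(x/x_0-1)-\tfrac12(y/y_0-1).
\end{equation}
For $y<y_0$, concavity gives $1-x/x_0\ge\alpha_0(1-y/y_0)$.
For $y>y_0$, note that
\[
-\frac{d\ln r}{dy}=\frac{1-\alpha}{y}=\frac{(\ln\lambda)^2}{2(\lambda-1)}
\]
increases with $y$ as long as $\lambda\ge e^2$, and that $\lambda_*>e^2$.
So $r/r_0\ge1+\ln(r/r_0)\ge1-(y-y_0)(1-\alpha)/y$, which gives $x/x_0-1\ge\alpha(y/y_0-1)$.
Both $\alpha$ and $\alpha_0$ are at least $1/\sqrt2$, and $\alpha>1/\sqrt2$ for $\lambda>\lambda_*$.
Hence \eqref{eq:derivative} has the sign of $y-y_0$ in the interior of the range. The claim follows.

For a balanced segment $R_g=(1+O(1/\ln k))\ln k$.
So \eqref{eq:mix}, the claim and Theorem~\ref{thm:pq} give the lower bound on $\OPT$ in (i).
In the sorted segmentation, the ranges of $\ln\lambda_j$ over the segments sum to at most $\ln\Lambda$.
All but $o(m)$ segments therefore have range $o(1)$.
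These have $\omega_g=o(1)$, and $\nu=1$ by Lemma~\ref{lem:nu}(i).
On the other segments $\omega_g+\frac12J(\nu)=O(1)$. This proves (i).
Part (ii) follows from the strict form of the claim.

For (iii), take two levels with $\ln y=\ln y(\lambda)\pm h$, each carrying half of the total load up to rounding.
For small $h$, Lemma~\ref{lem:nu}(i) gives $\nu=1$ for every segment, because $\lambda>3$.
All sorted segments but at most one have $\omega_g=0$.
If instead each level is shared equally among the segments, Taylor expansion shows that $\omega_g$ tends to $\frac14(2\alpha(\lambda)^2-1)h^2+o(h^2)$.
This is negative for small $h$.
\end{proof}

The sorted segmentation is close to the \texttt{prefix\_cut} packer, which performs poorly in the experiments of \citet{lpi}.
There is no contradiction.
At $k=256$ a segment has only a few coordinates, and the error from rounding the cuts is large.
That error vanishes as $k\to\infty$, while the mixing term $\omega_g$ remains.

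\subsection{No Separable Model Is Exact}

A \emph{separable model} assigns to a segment the cost
\[
\hat D_k(g)=\min\Big\{\sum_{j\in g}F_k(\sigma_j^2,t_j):\ t_j\ge0,\ \sum_jt_j\le\log_2k\Big\},
\]
where $F_k$ is any function that is convex in its second argument.
The EZ model has this form for every admissible effective bit rate.

\begin{corollary}
\label{cor:separable}
For every $\omega_0>0$ there are three regular sequences of segments, with $\theta=1$, bounded eigenvalues and loads $\ln k+O(1)$, with the following property.
For all large $k$, every separable model misestimates the rate loss of one of the three by more than $\omega_0$.
\end{corollary}

\begin{proof}
Let $g_1$ and $g_2$ be isotropic segments of even width and load $\ln k+O(1)$, with eigenvalues $\lambda$ and $16$ respectively.
Let $g_3$ consist of half of each.
By convexity, equal allocations are optimal for $g_1$ and $g_2$ in the model.
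Reusing them in $g_3$ gives $\hat D_k(g_3)\le\frac12(\hat D_k(g_1)+\hat D_k(g_2))$.

The functions $D(\theta)$ and $R(\theta)$ are additive over coordinates.
So Propositions~\ref{prop:lower} and~\ref{prop:upper} and equation \eqref{eq:mix} give
\[
D_k(g_3)-\tfrac12\big(D_k(g_1)+D_k(g_2)\big)\ge2\omega_{g_3}-o(1).
\]
From its definition, $\omega_{g_3}\ge\frac14\ln\ln\lambda-C$ for $\lambda\ge16$ and large $k$, with $C$ absolute.
Fix $\lambda$ so large that this exceeds $2\omega_0+1$.
Then one of the three costs is misestimated by more than $2\omega_0$.
\end{proof}

For fixed $\lambda$ this discrepancy is a relative error of order $1/\ln k$ in the cost.
It is compatible with the good empirical accuracy of the EZ model.

\section{Summary and Conclusion}

For regular spectra, the $k$-means cost of a Gaussian is Shannon's bound plus the explicit rate loss \eqref{eq:Delta}, up to $o(1)$ nats (Theorem~\ref{thm:main}).
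When the spectrum is also bounded relative to the water level, this determines the large-codebook optimum of PQ for the true cost (Theorem~\ref{thm:pq}).
Segmentations with equal loads are not equivalent.
With many segments and at least $1.515\ldots$ bits on every active coordinate, the sorted one is asymptotically optimal (Theorem~\ref{thm:sorted}).

The error terms here are qualitative, so the results give no certificate at $k=256$.
They also do not cover spectra that accumulate at the water level.
Below the threshold $\lambda_*$, Theorem~\ref{thm:pq} reduces segmentation to an explicit minimization, which we have not solved in closed form.

\appendix

\section{Estimates for Gaussian Quadratic Forms}
\label{app:local}

\paragraph{Proof of Lemma~\ref{lem:quad}.}
For complex $\tau$ with $|\tau|\le c_0$,
\begin{equation}
\label{eq:cumulant}
\ln\E e^{\tau S}=\tau s_0+\sum_j\Big[-\tfrac12\ln(1-\tau a_j)+\frac{\tau^2a_j'^2}{2(1-\tau a_j)}\Big]
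=\tau\,\E S+\tfrac12\tau^2v+O\big(|\tau|^3v\max_j|a_j|\big).
\end{equation}
Chernoff's bound gives (i).
Take $\tau$ imaginary and apply Esseen's smoothing inequality~\citep[Section~XVI.3]{feller}.
It shows that $S$ is within $C/\sqrt v$ of $\N(\E S,v)$ in Kolmogorov distance.
So every unit interval has probability at most $C/\sqrt v$, which gives (ii).
It also follows that, for large $v$, an interval of large constant length starting at the mean has probability at least $c_0/\sqrt v$.

For (iii), tilt by $e^{\tau S}$, with a real $\tau=O(|t-\E S|/v)$ chosen to move the mean to $t$.
After standardizing the $z_j$, the tilted variable has the same form, with bounded quadratic coefficients and variance of order $v$.
So $[t,t+C]$ has tilted probability at least $c_0/\sqrt v$.
On this interval, undoing the tilt multiplies probabilities by at least $c_0e^{-C(t-\E S)^2/v}$. \qed

\paragraph{Proof of Lemma~\ref{lem:local}.}
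Center the statistics $(\av{fA(y)})_{f\in\mathcal F}$ and $\hat S$. Their means are the same as in the model.
Let $\chi(\omega,\tau)$ be their joint characteristic function.
The corresponding linear combination is a Gaussian quadratic form with
\[
a_j=\sqrt{2/n}\,\big(-\tau r_j+O(|\omega|)\big).
\]
Its variance is $O(\tau^2+|\omega|^2)$, because $|u|^2=O(n)$.
By \eqref{eq:cumulant} and the covariance computation in Section~\ref{sec:model}, $\chi(\omega,\tau)$ differs from its value in the model by $o(1)$ for fixed $\omega$ and $\tau$.

A fixed fraction of the $r_j$ exceed $\bar r/2$. So for $|\tau|\ge C|\omega|$,
\[
|\chi(\omega,\tau)|\le\prod_j(1+a_j^2)^{-1/4}\le(1+c_0\tau^2/n)^{-c_0n}.
\]
For large $n$ this is dominated by one integrable function of $\tau$.
The same holds in the model, where $\Var\hat S\ge\bar r^2$.
By Fourier inversion, $\frac1{2\pi}\int\chi(\omega,\tau)e^{-i\tau s}\,d\tau$ is the Fourier transform in $\omega$ of the finite measure $\E[\,\cdot\,;\hat S-\E\hat S=s]$ on the centered statistics.
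For fixed $\omega$ it differs from its value in the model by $o(1)$, uniformly in $s$.

Suppose the lemma fails along a sequence.
Pass to a subsequence on which the covariances converge and the centered value of $s$ converges in $[-\infty,\infty]$.
By L\'evy's continuity theorem, the true measure and the model measure have the same weak limit, which is zero if $s$ escapes to infinity.
Weak convergence is uniform over functions with bounded supremum norm and Lipschitz constant.
This class is invariant under translation by the means, so we have a contradiction. \qed

\section{Coarse Bounds}
\label{app:coarse}

\paragraph{Proof of Lemma~\ref{lem:safety}.}
Let $Y=\max_c\imath(X;c)-\ln k+\frac12\ln V$. The codebook has two parts.

The first part is a product of scalar quantizers.
A coordinate with $\lambda_j\le4$ gets the single value $0$.
Any other coordinate gets $\lfloor\sqrt{\lambda_j}/2\rfloor$ values.
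A standard normal variable has $N$-point quantizers with $L^4$ error $O(1/N)$~\citep[Theorem~6.2]{gl}, so we can make each of these $L^4$ errors $O(1)$.
There are at most $4V/3$ such coordinates.
An active coordinate with $\lambda_j\le4$ contributes at least $-2r_j\xi_j^2$ to $\imath-R$.
Hence this part ensures $\|Y_-\|_{L^2}=O(V)$.
Each active coordinate uses at most $b_j-r_j/2$ nats, so the part has at most $e^{R-V/2}=o(k)$ centers.

The second part consists of $\lfloor\varepsilon k\rfloor$ independent centers from Shannon's ensemble.
Under \eqref{eq:reverse}, by \eqref{eq:moments}, the variable $\imath-R$ has conditional mean and variance
\[
y\sqrt V:=\tfrac12\sum_jr_j(\xi_j^2-1),\qquad v=\sum_j\big(\tfrac12r_j^2+r_j(1-r_j)\xi_j^2\big).
\]
By Lemma~\ref{lem:quad}(i), $y$ has bounded moments.
Moreover, $|y|\le V^{1/10}$ and $v\asymp V$ outside an event of probability $O(e^{-c_0V^{1/5}})$.
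For such $\xi$, Lemma~\ref{lem:quad}(iii) gives
\[
\P(Y<-x\mid\xi)\le\exp\big(-c_0\varepsilon\,e^{x-Cy^2}\big)\qquad(0\le x\le\sqrt V).
\]
So $Y_-$ has a bounded second moment outside an event whose probability is smaller than any power of $1/V$.
By Cauchy--Schwarz and the first part, that event contributes $o(1)$ to $\E Y_-$. \qed

\paragraph{Proof of Lemma~\ref{lem:coarse}.}
For the lower bound, raise all inactive eigenvalues of the segment.
By \eqref{eq:moments} and $\lambda_j\le\Lambda$, the mean of $\imath$ under $\P_c$ satisfies
\[
\tfrac12\sum_j\big(-\ln(1-r_j)-r_j\big)+\tfrac12|u|^2\le C_1v,
\]
where $v$ is its variance and $C_1$ depends only on $\Lambda$.
We claim that $\P(\imath\ge t)\le Ce^{-t}/\sqrt t$ for $t\ge1$.
If $v\ge t/(2C_1)$, this follows from \eqref{eq:tilt} and Lemma~\ref{lem:quad}(ii).
Otherwise the mean is at most $t/2$, and Chebyshev's inequality gives $\P_c(\imath\ge t)\le C/t$, which suffices.
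Take a union bound and integrate from $t=\ln k-\frac12\ln\ln k$.
By \eqref{eq:loss}, $\ell_g\ge\frac12\ln\ln k-C$.

If $|R_g-\ln k|\le\ln\Lambda$, then the segment has $V\asymp\ln k$.
Lemma~\ref{lem:safety} applies along every sequence of such segments, so $\ell_g\le\frac12\ln\ln k+C$.
Finally, Lemma~\ref{lem:nu}(ii) gives $\nu\asymp\bar r$.
Hence $\Delta(g)=\frac12\ln(n\bar r^2/\nu)+O(1)=\frac12\ln V+O(1)$. \qed

\end{document}
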